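# Active Roll-outs in Partially Observable MDPs with Irreversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that cannot be reset may be ruined by a single action. Roll-outs requested from the current state are known to remove this obstacle in a class of fully observed Markov decision processes (MDPs). We show that they also suffice when the state is hidden. In every finite partially observable MDP (POMDP) with observed rewards, one algorithm, given the horizon $T$, has active regret $O(\sqrt T\,\mathrm{polylog}\,T)$ against the optimal long-run average reward from the initial state. Its roll-outs report only observations, and no ergodicity, observability or reset is assumed. The constant and the power of the logarithm depend on the POMDP. The exponent $1/2$ is optimal, and without roll-outs even an agent that knows the model can have regret of order $T/\log T$.

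When roll-outs also report the $S$ hidden states, we obtain an explicit bound against the best $T$-step agent that knows the model. Given bounds on $S$, the smallest positive transition probability, the time needed to access a state, and the multiplicative error $\eta$ of the simulator, the regret is $\tilde O(T^{2/3})+O(S\eta T)$. The exponent $2/3$ is optimal, and so is the term $S\eta T$ when $S\eta\le1$ and $T$ is large.

**Keywords:** Reinforcement learning, Regret analysis, POMDP, Irreversibility, Roll-outs.

## 1. Introduction

Suppose that one of two actions leads to an absorbing state with reward 1 (heaven) and the other to an absorbing state with reward 0 (hell). A learner that does not know which is which has linear regret. Maillard, Mann, Ortner and Mannor (2019) proposed a weak remedy: the learner may ask for a roll-out from its current state, at the price of one unrewarded time step per simulated transition. For multi-chain MDPs with sharp action gaps and a mobility property, they give regret $\tilde O(\sqrt T)$ with $O(\log T)$ simulated transitions.

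**Motivation** Their learner sees the state and has an exact simulator. They list inaccurate state models and approximate simulators among the remaining obstacles. The first is serious, because the condition that makes an action fatal is often hidden. We ask three questions:

(i) Do roll-outs suffice when the state is hidden and the dynamics are arbitrary?

(ii) Must they start from the current state?

(iii) What does an error in the simulator cost?

**Other types of external information** A generative model, or a simulator that restarts from the initial state, gives information about the model. In an MDP, nothing else is missing. A roll-out from the current state also gives information about the present hidden state. We show that under partial observability this second kind of information is indispensable. Mentors are a different remedy, studied in MDPs by Kosoy (2019) and Plaut et al. (2026).

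**Setting** The learner interacts once with an unknown finite POMDP, and every simulated transition counts against the horizon. In our main result a roll-out shows only what the learner would have observed. In our second result it also shows the hidden states, but may come from an approximate model.

**Previous work** Regret bounds for a single trajectory of a POMDP rest on mixing and observability. Azizzadenesheli et al. (2016) compete with memoryless policies. Xiong et al. (2022) obtain $\tilde O(T^{2/3})$ with positive transition matrices and full-rank observation matrices. Russo et al. (2025) improve this to $\tilde O(\sqrt T)$ when the observation model is also known. Even-Dar et al. (2005) obtain asymptotic optimality in connected POMDPs. These settings exclude traps, as do the episodic results for revealing POMDPs (Liu et al., 2022) and for states disclosed in hindsight (Lee et al., 2023).

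Paying to see the state was studied by Bertrand and Genest (2011) and Nam et al. (2021). Belly et al. (2025) and Asadi et al. (2026) study planning in known POMDPs whose state is occasionally revealed; our plans (Definition 3) resemble the safe strategies used there. Horizon-free bounds under multiplicative perturbations are classical for Markov chains (O'Cinneide, 1993) and for stochastic games with observed states (Solan, 2003). We know of no earlier regret bound that covers all finite POMDPs and compares with the optimal value from the initial state.

**The intuitive difficulty of hidden irreversibility** Whether an action is safe depends on long-run values, and no algorithm can approximate these in a general POMDP, even from an exact model (Madani et al., 2003). Hidden states cannot in general be identified from observations. Finally, the bias can be unbounded, so the span argument of Jaksch et al. (2010) is unavailable.

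**Contribution and outline** Section 2 gives the definitions and Section 3 the algorithm, SCOUT. Section 4 states three results. Theorem 4 answers (i) with regret $\tilde O(\sqrt T)$ against the long-run optimum. Theorem 5 answers (iii) for multiplicative errors and state-reporting roll-outs. Theorem 6 answers (ii) and gives lower bounds. They are proved in Sections 5, 6 and 7.

## 2. Setup and Notations

**Setting** A POMDP $M=(\mathcal S,\mathcal A,\mathcal O,P,s_1)$ has $S$ hidden states, $A$ actions and a finite set $\mathcal O$ of observations. Executing $a$ in $s$ draws a pair $(o,s')$ from $P(\cdot,\cdot\mid s,a)$. The learner sees $o$ and receives $r(o)\in[0,1]$. It knows $\mathcal A,\mathcal O,r$ and $T$.

At each of the $T$ time steps, the learner either executes an action or advances a roll-out by one transition. A roll-out starts from a copy of the current hidden state. The learner chooses its actions and when to stop it. It earns nothing and leaves the real state unchanged. An *observation roll-out* reports only observations. A *state roll-out* also reports the hidden states visited, including the first.

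### 2.1 Regret Definition

Let $J_T$ be the learner's expected total reward. A *policy* maps past actions and observations to an action. Let $V_n(s)$ be the largest expected $n$-step reward of a policy started in $s$.

A *controller* is a policy with finitely many memory states. The memory determines the action and is updated from the observation. The *gain* of a controller is its expected long-run average reward. We use one result about POMDPs.

**Fact** (Rosenberg et al., 2002; Venel and Ziliotto, 2016; Chatterjee et al., 2022). *In every finite POMDP, $v(s)=\lim_n V_n(s)/n$ exists and equals the supremum of the gains of controllers started in $s$.*

Let $W_T\ge V_T(s_1)$ be the largest value of $J_T$ for an agent that knows $M$ and may use state roll-outs. We consider two *active regrets*:
$$\mathfrak R_T=T\,v(s_1)-J_T,\qquad \mathfrak R_T^+=W_T-J_T .$$
In a fully observed MDP both agree with the active regret of Maillard et al. (2019) up to a constant.

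### 2.2 Measures of Complexity

For a word $w=(a_1,o_1,\dots,a_n,o_n)$, let $F_s(w)$ be the probability of observing $o_1,\dots,o_n$ when $a_1,\dots,a_n$ are played from $s$.

**Definition 1** *States $s$ and $s'$ have the same* type *if $F_s=F_{s'}$.*

Types are the predictive states (Littman et al., 2001) of the individual hidden states. The sequence of types need not be Markov.

**Definition 2** *Let $q(s,a)$ be the supremum of the gains from $s$ of controllers whose first action is $a$. The action $a$ is* conserving *at $s$ if $q(s,a)=v(s)$.*

We have $v(s)=\max_a q(s,a)$, and both $v$ and $q$ depend only on the type of $s$. After one step a controller is again a controller, so
$$v(s)\le\sum_{o,s'}P(o,s'\mid s,a)\,v(s')\qquad\text{if $a$ is conserving at $s$.}\tag{1}$$

The following quantities are needed only for Theorem 5. A simulator with kernel $\tilde P$ is *$\eta$-accurate* if $e^{-\eta}P\le\tilde P\le e^{\eta}P$ entrywise. Let $p$ be a lower bound on the positive entries of $\tilde P$. A number $L$ is an *access time* if, for every state $s$ reachable from $s_1$, there are an integer $\ell\ge1$ and a state-feedback policy under which the simulator, started in $s_1$, visits $s$ among its first $\ell$ states with probability at least $\ell/L$. One can always take $L=Sp^{-S}$.

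## 3. The SCOUT Algorithm

### 3.1 High-level Description of SCOUT

SCOUT identifies the type of the current state with a batch of short roll-outs, which we call a *look*. For each type $x$ it keeps a *menu* $B(x)$ of permitted actions.

In Phase I it looks before every action. It enlarges the menus one action at a time, until a test shows that they allow the long-run value to be attained without further looks. In Phase II it plays long blocks chosen by optimism and looks only between blocks.

Put $\lambda=\lceil\ln T\rceil$, $N=\lceil\sqrt T\rceil$ and $\varepsilon=1/(\lambda\sqrt N)$. The terms in Algorithm 1 are defined in Section 3.2.

> **Algorithm 1: SCOUT**
>
> *Phase I.* Repeat the following stage.
> 1. Make $\lambda^2$ walk steps, then $\lambda^5N$ more. Estimate $(X,\hat P)$ from the latter.
> 2. If $U_\lambda(\hat P)\ge\lambda\max_{x\in X}\hat v(x)-2$, go to Phase II.
> 3. Otherwise, among the pairs with $x\in X$ and $a\notin B(x)$, take one minimizing $\hat v(x)-\hat q(x,a)$. Add $a$ to $B(x)$.
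>
> *Phase II.* For rounds $k=1,2,\dots$
>
> 4. Let $Q_k$ maximize $U_N$ over $\mathcal C_k$, and put $\gamma_k=U_N(Q_k)/N$.
> 5. Let $n_k\in\{0,\dots,N\}$ maximize $U_n(Q_k)-n\gamma_k$.
> 6. Execute a plan attaining $U_N(Q_k)$, then a plan attaining $U_{n_k}(Q_k)$.

The algorithm stops when time runs out. If an instruction is ill-defined, it acts arbitrarily.

### 3.2 Details of SCOUT

**Looks.** Ask for $\lambda^3$ roll-outs of length $\lambda$ with uniformly random actions. For each word of length at most $\lambda$, record the fraction of roll-outs that begin with it. If this vector is within $2\lambda^{-1/2}$ of a stored vector in sup-norm, return the label of that vector. Otherwise store it under a new label.

**Appraisals.** When a new label $x$ appears, test every controller with at most $\sqrt\lambda$ memory states on $\lceil T^{1/8}\rceil$ roll-outs of length $\lceil T^{1/8}\rceil$. Let $\hat q(x,a)$ be the largest empirical reward per step among the controllers starting with $a$. Put $\hat v(x)=\max_a\hat q(x,a)$, and initialize $B(x)$ with the first maximizing action.

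**Walks and plausible models (line 1).** A *walk step* consists of a look followed by a uniformly random action from the menu of the label returned. Let $X$ be the set of labels seen in the recorded steps. For $x\in X$ and $a\in B(x)$, let $\hat P(o,x'\mid x,a)$ be the empirical law of the observation and the next label.

Let $\Theta$ be the set of kernels $Q$ on these pairs with $|Q-\hat P|\le\varepsilon\hat P$ entrywise. Each $Q\in\Theta$ is a POMDP with hidden state set $X$ and the same support as $\hat P$.

**Plans (lines 2 and 4–6).**

**Definition 3** *A* plan *of length $n$ is a pair $(x,\sigma)$, with $x\in X$ and $\sigma$ an $n$-step policy, such that in $\hat P$ started from $x$, the action of $\sigma$ almost surely always lies in the menu of the current hidden label.*

Let $U_n(Q)$ be the largest expected reward in $Q$ of a plan of length $n$, with $U_0=0$ and $U_n=-\infty$ if there is none. A prefix of a plan is a plan. So is its continuation after any history of positive probability, started from the current hidden label.

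To *execute* $(x,\sigma)$, walk until a look returns $x$, then run $\sigma$ without looking.

**Confidence sets (line 4).** Let $\ell_k(Q)$ be the log-likelihood under $Q$ of the observation sequences produced by the plans of rounds $1,\dots,k-1$. Put
$$\mathcal C_k=\{Q\in\Theta:\ \ell_k(Q)\ge\max_\Theta\ell_k-\lambda^2\}.$$
This is the optimistic maximum-likelihood rule of Liu et al. (2022).

## 4. Performance Guarantees

**Theorem 4 (Bound on active regret)** *For every finite POMDP $M$ there is a constant $C(M)$ such that, for all $T\ge2$, SCOUT with exact observation roll-outs satisfies*
$$\mathfrak R_T\le C(M)\sqrt T\,(\ln T)^{2S^2A|\mathcal O|+9}.$$
*It asks for at most $C(M)\sqrt T(\ln T)^9$ simulated transitions in expectation.*

**Theorem 5 (Approximate simulators)** *Suppose that state roll-outs start from the true current state and follow an $\eta$-accurate simulator, with $\eta\ge0$. There is a learner, given $S,p,L$ and $\eta$, such that*
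$$\mathfrak R_T^+\le c\left(S\eta T+S\Big(\frac{AL\iota}{p}\Big)^{1/3}T^{2/3}+\frac{SAL^3\iota}{p}\right),$$
*where $\iota=\ln(2SAT/p)$ and $c$ is an absolute constant.*

**Theorem 6 (Lower bounds)** *Let $T\ge2$.*

*(a) There is a five-state POMDP in which every learner that asks for no roll-out after its first real action has $\mathfrak R_T\ge(T-1)/(1+2\log_2T)$, even if it is given the model.*

*(b) For every learner, even with state roll-outs, and every positive $\varphi(T)=o(\sqrt T)$, there is a fixed two-state POMDP with $\limsup_T\mathfrak R_T/\varphi(T)=\infty$.*

*(c) For each $T$, every learner with observation roll-outs has $\mathfrak R_T\ge T/8-1$ in some POMDP with at most six states, three actions and all positive probabilities at least $1/4$.*

*(d) For each $T$, every learner with exact state roll-outs has $\mathfrak R^+_T\ge T^{2/3}/32$ in some three-state MDP with $p=1/4$ and $L=8$.*

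*(e) For $S=4k+1$, $k\ge1$ and $0<\eta\le1$, every learner has $\mathfrak R_T^+\ge\frac T2\tanh(k\eta/2)-k^2-1$ in some $S$-state MDP with an $\eta$-accurate simulator.*

**Remark 7** The constant $C(M)$ is not explicit. It depends, among other things, on how much memory controllers need to approach $q$. By Theorem 6(c), no function of $S,A,|\mathcal O|$ and $p$ can replace it. SCOUT never certifies its estimates of $v$, so there is no conflict with undecidability. Neither learner is computationally efficient.

**Remark 8** Theorem 4 compares with $Tv(s_1)$, which can lie above or below $V_T(s_1)$. Theorem 5 covers $V_T(s_1)$. Its learner may ask for a linear number of roll-outs when they pay for themselves, and all of them are charged in $\mathfrak R_T^+$.

**Overview of the proof** Phase I plays only conserving actions, so it loses no long-run value. It ends in a region where plans attain that value. In Phase II, the second plan of each round earns a surplus that pays for the fluctuations of both plans, which replaces a bound on the bias. What remains is a sum of squared Hellinger distances. We bound it by showing that square-root likelihoods are almost polynomials of degree $O(\log T)$ on $\Theta$.

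## 5. Regret Analysis (Proof of Theorem 4)

We fix $M$ and take $T$ large enough depending on $M$; smaller horizons are absorbed in $C(M)$. Constants in $O(\cdot)$ depend only on $M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $T^{-\omega(1)}$. Polynomially many such events hold together w.o.p., and their failure adds $o(1)$ to both bounds of the theorem.

Let $\Delta$ be the smallest positive value of $v(s)-q(s,a)$, with $\Delta=1$ if there is none.

### 5.1 Preliminary results

**Lemma 9** *W.o.p., two looks return the same label exactly when their hidden states have the same type.*

**Proof** At state $s$, the frequency of a word $w$ of length $n$ has mean $A^{-n}F_s(w)$. There are $e^{O(\lambda)}$ words. By Hoeffding's inequality, a frequency deviates from its mean by more than $\lambda^{-1/2}$ with probability at most $2e^{-2\lambda^2}$. So w.o.p. no frequency does. States of the same type have the same means. States of different types have means that differ by a fixed positive amount on some fixed word. ∎

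We may therefore analyse the ideal algorithm whose looks take the same time and return the true type. The law of an appraisal depends only on the type, so we may also suppose that all appraisals are drawn before the run. The initial menus are then defined for all types.

**Lemma 10** *Each appraisal takes $T^{1/4+o(1)}$ steps. W.o.p., for all $x$ and $a$,*
$$q(x,a)-o(1)\le\hat q(x,a)\le q(x,a)+1/\lambda .$$

**Proof** There are $\exp(O(\sqrt\lambda\ln\lambda))=T^{o(1)}$ controllers to test. Under one of them, the hidden state and the memory form a Markov chain with $n\le S\sqrt\lambda$ states. Its positive transition probabilities are at least some $p_0=p_0(M)>0$.

Choose one state in each recurrent class. This set is hit in expected time at most $np_0^{-n}$, so the Poisson equation has a solution bounded by $np_0^{-n}$. Hence the expected reward over $k$ steps differs from $k$ times the gain by at most $2np_0^{-n}=T^{o(1)}$.

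Take $k=\lceil T^{1/8}\rceil$. By Hoeffding's inequality, w.o.p. every empirical reward per step is within $T^{o(1)}/k+\lambda/\sqrt k\le1/\lambda$ of the gain. This gives the upper bound. The lower bound follows because every fixed controller is tested once $T$ is large. ∎

We condition on appraisals satisfying Lemma 10. All initial menu actions are then conserving. Moreover, $\hat v(x)-\hat q(x,a)$ is smaller for every conserving pair than for any other pair.

For fixed menus $B$, the hidden state of the walk is a Markov chain. Let $R$ be a recurrent class of this chain and $\mu$ its stationary law. For a type $x$ occurring in $R$, let $\mu_x$ be $\mu$ conditioned on that type. For any other type, let $\mu_x$ be concentrated on one state of that type. Define a POMDP on types by
$$\bar P(o,x'\mid x,a)=\sum_s\mu_x(s)\sum_{s'\text{ of type }x'}P(o,s'\mid s,a).$$
Only finitely many pairs $(B,R)$ exist, so all constants below are uniform over them.

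**Lemma 11** *(i) In $\bar P$, the word probabilities from $x$ are $F_x$. In particular, $\bar P$ has the same $v$ and $q$ as $M$.*

*(ii) W.o.p., the recorded steps of a stage take place in one recurrent class $R$, the set $X$ is the set of types of $R$, and the restriction of $\bar P$ to menu pairs lies in $\Theta$.*

*(iii) On that event, a plan $(x,\sigma)$ run in $M$ from a state of $R$ of type $x$ stays in $R$. Its observations have the same law as in $\bar P$.*

**Proof** (i) Every state $s$ satisfies $F_s(a,o,w)=\sum_{s'}P(o,s'\mid s,a)F_{s'}(w)$. Averaging over $\mu_x$ gives
$$F_x(a,o,w)=\sum_{x'}\bar P(o,x'\mid x,a)F_{x'}(w).$$
Conclude by induction on the length of the word.

(ii) The time to enter a recurrent class has exponential tails, so $\lambda^2$ steps suffice w.o.p. Let $n=\lambda^5N$, and let $\mu(x)$ be the stationary mass of type $x$. By the Poisson equation on $R$, the number of occurrences of $(x,a,o,x')$ in $n$ steps equals
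$$n\,\mu(x)\,\bar P(o,x'\mid x,a)/|B(x)|$$
plus a martingale with bounded increments, plus $O(1)$. By Azuma's inequality, the error is $O(\lambda\sqrt n)$ w.o.p. Transitions with $\bar P=0$ never occur. So $\hat P$ and $\bar P$ have the same support, and their relative error is $O(\lambda/\sqrt n)=o(\varepsilon)$.

(iii) A menu action keeps the state in $R$. Since $\mu$ is positive on $R$, the resulting transition of types has positive probability in $\bar P$. By induction and Definition 3, the plan uses only menu actions. The claim about observations follows from (i). ∎

### 5.2 Dealing with irreversible actions

Continuations of plans are plans, so $U_{n+m}(\bar P)\le U_n(\bar P)+U_m(\bar P)$. By Fekete's lemma,
$$g:=\lim_n U_n(\bar P)/n=\inf_{n\ge1}U_n(\bar P)/n\in[-\infty,1].\tag{2}$$
The number $g$ depends only on $(B,R)$.

**Lemma 12** *If all menu actions are conserving, then $v$ equals a constant $\rho$ on $R$. If, in addition, $B(x)$ contains every conserving action for each $x\in X$, then $g\ge\rho$.*

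**Proof** By (1), $v$ is subharmonic for the walk, hence constant on $R$.

For the second claim we work in $\bar P$. Fix $x\in X$ and $0<\delta<\Delta$, and take a controller with gain at least $\rho-\delta$ from $x$. Its average reward converges almost surely to a limit $G$. Let $\tau$ be the first time it plays outside the menu of the hidden type. Up to that time the type is in $X$.

On $\{\tau<\infty\}$, the remaining controller begins with a non-conserving action. So the conditional mean of $G$ at time $\tau$ is at most $\rho-\Delta<\rho-\delta$. Since $\mathbb E G\ge\rho-\delta$, the event $\{\tau=\infty,\ G\ge\rho-\delta\}$ has positive probability.

Almost surely, the pair (type, memory) enters a recurrent class, visits all its elements, and $G$ is the gain of that class. Hence some recurrent class has gain at least $\rho-\delta$, has all its types in $X$, and uses only menu actions. Starting the controller in this class gives plans of every length. Thus $g\ge\rho-\delta$. Let $\delta\to0$. ∎

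**Lemma 13** *W.o.p., Phase I plays only conserving actions, lasts $O(\lambda^9\sqrt T)$ steps, and ends with $g\ge\rho$. Call this event $\Omega$. Then*
$$\mathbb E[\rho\,\mathbf 1_\Omega]\ge v(s_1)-T^{-\omega(1)}.$$

**Proof** Consider a stage in which all menu actions are conserving and Lemma 11(ii) holds. Comparing trajectory probabilities gives
$$|U_\lambda(\hat P)-U_\lambda(\bar P)|\le\lambda\big((1+\varepsilon)^\lambda-1\big)=o(1),$$
unless both values are $-\infty$.

Suppose the menus on $X$ contain all conserving actions. By (2) and Lemmas 10 and 12,
$$U_\lambda(\hat P)\ge\lambda\rho-o(1)\ge\lambda\max_{x\in X}\hat v(x)-2,$$
so the test in line 2 succeeds. Consequently, if the test fails, a conserving pair is missing, and line 3 adds a conserving pair. There are therefore at most $SA+1$ stages. Each makes $O(\lambda^5N)$ walk steps, at a cost of $\lambda^4+1$ time steps each. The appraisals cost less.

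If the test succeeds, then $U_\lambda(\bar P)/\lambda\ge\rho-o(1)$. By (2), this is impossible for large $T$ for each of the finitely many pairs $(B,R)$ with $g<\rho$.

Finally, stop when Phase I ends, when time runs out, or just before the first non-conserving action. By (1), the value $v$ of the hidden state is a bounded submartingale up to this time. On $\Omega$ its final value is $\rho$. ∎

We now condition on the history of Phase I, on $\Omega$. For the analysis we let Phase II run for $N$ rounds, regardless of the clock.

### 5.3 Regret in one round

For a given plan, let $Q(w)$ be the probability in $Q$ of the observation sequence $w$, and put
$$h^2(Q,Q')=\sum_w\big(\sqrt{Q(w)}-\sqrt{Q'(w)}\big)^2 .$$
Let $H_k(Q)\le4$ be the sum of $h^2(Q,\bar P)$ over the two plans of round $k$.

**Lemma 14** *Let $Y_k$ be the sum of $r(o_t)-\gamma_k$ over the steps of the two plans of round $k$. Conditionally on the past,*
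$$\mathbb E\,Y_k\ge-\tfrac16-13N\,H_k(Q_k).$$

**Proof** Write $Q=Q_k$, $\gamma=\gamma_k$ and $\Phi=\max_{0\le n\le N}(U_n(Q)-n\gamma)\ge0$. Consider either plan, of length $n\le N$. Put $y_t=r(o_t)-\gamma\in[-1,1]$ and $Y=\sum_{t\le n}y_t$. Then $\mathbb E_QY=0$ for the first plan and $\mathbb E_QY=\Phi$ for the second.

Let $Z_t$ be the $Q$-expectation of $\sum_{u>t}y_u$ given the first $t$ steps, including the hidden types. The continuation is a plan, so $Z_t\le\Phi$. The prefix is a plan, so
$$\mathbb E_QZ_t=\mathbb E_QY-\mathbb E_Q\sum_{u\le t}y_u\ge-\Phi .$$
Hence $\mathbb E_Q|Z_t|\le\mathbb E_Q(\Phi-Z_t)+\Phi\le3\Phi$. It follows that
$$\mathbb E_QY^2=\sum_t\mathbb E_Qy_t^2+2\sum_t\mathbb E_Q[y_tZ_t]\le N(1+6\Phi).$$

Let $h=h(Q,\bar P)$. We have $|\bar P-Q|\le2\sqrt Q\,|\sqrt{\bar P}-\sqrt Q|+(\sqrt{\bar P}-\sqrt Q)^2$ and $|Y|\le N$. By Cauchy–Schwarz,
$$|\mathbb E_{\bar P}Y-\mathbb E_QY|\le2h\sqrt{N(1+6\Phi)}+Nh^2\le\frac{1+6\Phi}{12}+13Nh^2 .$$
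Add the bounds for the two plans. The terms in $\Phi$ cancel, and Lemma 11(iii) identifies $\mathbb E_{\bar P}$ with the true expectation. ∎

### 5.4 Cumulative estimation error

The next lemma is the standard maximum-likelihood bound.

**Lemma 15** *W.o.p., for all $k\le N$, we have $\bar P\in\mathcal C_k$ and $\sum_{j<k}H_j(Q)\le2\lambda^2$ for every $Q\in\mathcal C_k$.*

**Proof** Choose $T^{O(1)}$ kernels in $\Theta$ that approximate each $Q\in\Theta$ entrywise within a factor $\exp(T^{-4})$. Replacing $Q$ by its approximation changes $\ell_k(Q)$ and $\sum_{j<k}H_j(Q)$ by $o(1)$.

For fixed $Q$, we have $\mathbb E_{\bar P}\sqrt{Q(w)/\bar P(w)}=1-h^2/2\le e^{-h^2/2}$. So
$$\exp\Big(\tfrac12\big[\ell_k(Q)-\ell_k(\bar P)\big]+\tfrac12\sum_{j<k}H_j(Q)\Big)$$
is a supermartingale starting at 1. Apply Markov's inequality at level $e^{\lambda^2/4}$, with a union bound over $k$ and the chosen kernels. W.o.p., for all $k\le N$ and $Q\in\Theta$,
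$$\sum_{j<k}H_j(Q)\le\ell_k(\bar P)-\ell_k(Q)+\lambda^2 .$$
The left side is nonnegative, so $\bar P\in\mathcal C_k$. For $Q\in\mathcal C_k$ the right side is at most $2\lambda^2$. ∎

Let $D\le S^2A|\mathcal O|$ be the number of positive entries of $\hat P$, and put $m=10\lambda$.

**Lemma 16** *For every plan of length at most $N$, there are a set $\mathcal G$ of observation sequences and real polynomials $f_w$, $w\in\mathcal G$, in the entries of $Q$, with the following properties. Each $f_w$ has degree at most $m$ and satisfies $|f_w|\le3$ on $\Theta$. For all $Q,Q'\in\Theta$,*
$$\Big|h^2(Q,Q')-\sum_{w\in\mathcal G}\hat P(w)\big(f_w(Q)-f_w(Q')\big)^2\Big|\le T^{-2}.$$

**Proof** Index the positive entries by $e=(x,a,o,x')$, and write $Q(e)=\hat P(e)(1+z(e))$. Then $\|z\|_\infty\le\varepsilon$, and $z$ has mean zero under each $\hat P(\cdot,\cdot\mid x,a)$.

Let $e_1,e_2,\dots$ be the hidden transitions of the plan, and let $\hat{\mathbb E}$ be the expectation in $\hat P$. For complex $\zeta$ with $|\zeta|\le2$, put
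$$\Lambda_{\zeta z}=\prod_t\big(1+\zeta z(e_t)\big),\qquad \mathcal L_{\zeta z}(w)=\hat{\mathbb E}[\Lambda_{\zeta z}\mid w].$$
Then $\mathcal L_z(w)=Q(w)/\hat P(w)$.

*Step 1: a bound uniform in $z$ and $\zeta$.* For $e=(x,a,o,x')$, put
$$G_e=\sum_t\big(\mathbf 1\{e_t=e\}-\mathbf 1\{(x_t,a_t)=(x,a)\}\hat P(e)\big).$$
This is a sum of at most $N$ martingale differences in $[-1,1]$. As $z$ has mean zero, $\sum_tz(e_t)=\sum_ez(e)G_e$. Since $|\ln(1+u)-u|\le|u|^2$ for $|u|\le1/2$,
$$|\Lambda_{\zeta z}-1|\le\xi:=e^y-1,\qquad y=2\varepsilon\sum_e|G_e|+4N\varepsilon^2 .$$

By Azuma's inequality and the choice of $\varepsilon$, the variable $\lambda y$ has sub-Gaussian tails with constants depending only on $D$. Hence $\|y\|_{2\lambda}=O(\lambda^{-1/2})$ and $\|e^y\|_{2\lambda}=O(1)$. As $\xi\le ye^y$, we get $\|\xi\|_\lambda=O(\lambda^{-1/2})$.

*Step 2: typical sequences.* Let $\mathcal G$ be the set of $w$ with $\hat P(w)>0$ and $\hat{\mathbb E}[\xi\mid w]\le1/2$. By the inequalities of Jensen and Markov,
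$$\hat P(\mathcal G^c)\le(2\|\xi\|_\lambda)^\lambda=T^{-\omega(1)}.$$
For every $Q\in\Theta$, it follows that $Q(\mathcal G^c)\le\|1+\xi\|_2\,\hat P(\mathcal G^c)^{1/2}=T^{-\omega(1)}$.

*Step 3: truncation.* For $w\in\mathcal G$ we have $|\mathcal L_{\zeta z}(w)-1|\le1/2$ on $|\zeta|\le2$. So $\zeta\mapsto\sqrt{\mathcal L_{\zeta z}(w)}$ is analytic and bounded by 2 on this disc. Its $i$-th Taylor coefficient is a real homogeneous polynomial of degree $i$ in $z$, and is at most $2^{1-i}$ in modulus by Cauchy's estimate.

Let $f_w(Q)$ be the sum of the coefficients with $i\le m$. Then $|f_w(Q)-\sqrt{\mathcal L_z(w)}|\le2^{1-m}\le2T^{-6}$. Finally,
$$h^2(Q,Q')=\sum_w\hat P(w)\big(\sqrt{\mathcal L_z(w)}-\sqrt{\mathcal L_{z'}(w)}\big)^2,$$
and the terms outside $\mathcal G$ contribute at most $Q(\mathcal G^c)+Q'(\mathcal G^c)$. ∎

**Lemma 17** *On the event of Lemma 15, $\sum_{k\le N}H_k(Q_k)=O(\lambda^{2D+3})$.*

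**Proof** The polynomials of degree at most $m$, restricted to $\Theta$, form a space of dimension $d\le(m+1)^D$. Choose points $Q^1,\dots,Q^d\in\Theta$ that maximize the absolute determinant of the values of a basis. By Cramer's rule, there are functions $u_1,\dots,u_d$ with $|u_i|\le1$ on $\Theta$ such that $f=\sum_if(Q^i)u_i$ for every $f$ in the space.

Apply this to $f_w-f_w(\bar P)$, whose coefficients are at most 6 in modulus. By Lemma 16, there are positive semidefinite matrices $A_k$ of trace at most $72d$ such that
$$|H_k(Q)-u(Q)^\top A_k\,u(Q)|\le2T^{-2}\qquad\text{for all }Q\in\Theta .$$

We finish with the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $\Gamma_k=I+\sum_{j<k}A_j$, and let $\theta_k$ be the largest eigenvalue of $\Gamma_k^{-1/2}A_k\Gamma_k^{-1/2}$. By Lemma 15,
$$u(Q_k)^\top\Gamma_k\,u(Q_k)\le\beta:=d+2\lambda^2+1 .$$
Since $H_k\le4\le\beta$,
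$$H_k(Q_k)\le\beta\min\{1,\theta_k\}+2T^{-2}\le2\beta\ln\frac{\det\Gamma_{k+1}}{\det\Gamma_k}+2T^{-2}.$$
The sum over $k\le N$ is at most $2\beta d\ln(1+72N)+o(1)$. ∎

### 5.5 Upper bound on the regret

Charge each time step of Phase II the loss $\rho$ minus its reward, which lies in $[-1,1]$. Let $\kappa\le N$ be the number of rounds that start before time runs out. Let $\omega_k$ be the time spent walking in round $k$, looks included. Since the walk is irreducible on $R$, we have $\mathbb E\,\omega_k=O(\lambda^4)$.

Round $\kappa$ overshoots the horizon by at most $2N+\omega_\kappa$ steps. So the total loss is at most
$$2N+2\sum_{k\le N}\omega_k+\sum_{k\le\kappa}\big((\rho-\gamma_k)(N+n_k)-Y_k\big).$$

When $\bar P\in\mathcal C_k$, optimism, (2) and Lemma 13 give $\gamma_k\ge U_N(\bar P)/N\ge g\ge\rho$. The events $\{k\le\kappa\}$ and $\{\bar P\in\mathcal C_k\}$ are determined before round $k$. By Lemmas 14, 15 and 17, the expected loss is therefore $O(\lambda^4N+\lambda^{2D+3}N)$.

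Phase I lasts $O(\lambda^9\sqrt T)$ steps, and $T\,\mathbb E[\rho\mathbf 1_\Omega]\ge Tv(s_1)-o(1)$. Hence
$$\mathfrak R_T=O\big((\lambda^9+\lambda^{2D+3})\sqrt T\big).$$
Roll-outs occur only in Phase I and in the walks of Phase II, which gives the second claim of Theorem 4. ∎

## 6. Approximate Simulators (Proof of Theorem 5)

In this section a *look* is a one-step state roll-out. It takes one time step and reveals the current state. An agent that knows the model learns nothing else from a roll-out. So $W_T$ is the optimal value among policies that either act or look at each step.

### 6.1 A horizon-free simulation lemma

Call such a policy *$m$-regular* if it never executes more than $m$ actions in a row without looking. Write $J^P(\pi)$ for its expected $T$-step reward in $P$, from the known state $s_1$.

**Lemma 18** *Let $e^{-\eta}P\le Q\le e^\eta P$ with $0<\eta\le1/(8S)$, and put $m=\lfloor1/\eta\rfloor$. If $\pi$ is optimal for $Q$ among $m$-regular policies, then*
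$$J^P(\pi)\ge J^Q(\pi)-42\,S\eta T\qquad\text{and}\qquad J^P(\pi)\ge W_T-86\,S\eta T,$$
*where $W_T$ is the value in $P$.*

**Proof** Let $u_\tau(s)$ be the optimal $\tau$-step value in $Q$ of $m$-regular policies from the known state $s$. Then $0\le u_\tau-u_{\tau-1}\le1$. One option is to play $a$, look, and continue optimally, so $Qu_{\tau-2}(s,a)\le u_\tau(s)$ for $\tau\ge2$. It follows that, for all $\tau\ge1$,
$$\sum_{o,s'}Q(o,s'\mid s,a)\,u_{\tau-1}(s')-u_{\tau-1}(s)\le2.\tag{3}$$

After $t$ steps, let $\tau=T-t$, let $\mathcal F_t$ be the learner's history, and let $\mathsf s_t$ be the hidden state. Let $\alpha_t$ be the expected future reward of $\pi$ in $Q$ given $(\mathcal F_t,\mathsf s_t)$. Put
$$b_t=u_\tau(\mathsf s_t)-\alpha_t,\qquad X_t=u_{\tau-1}(\mathsf s_{t+1})-u_{\tau-1}(\mathsf s_t),\qquad\nu=e^\eta-1\le2\eta .$$
Note that $|Q-P|\le\nu P$.

*Step 1: not knowing the state costs $O(1)$.* The continuation of $\pi$ is $m$-regular, so $b_t\ge0$. The policy $\pi$ is optimal after $\mathcal F_t$ and could look now, so $\mathbb E_Q[b_t\mid\mathcal F_t]\le1$.

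At most $m$ actions have been executed since the state was last known. The posteriors of $\mathsf s_t$ in $P$ and $Q$ therefore differ by a factor of at most $e^{2m\eta}\le e^2$. Hence $\mathbb E_Pb_t\le8$.

*Step 2: the total variation of the value is $O(ST)$.* Put
$$\psi_\tau(s)=\sum_{y\in\mathcal S}\min\{u_\tau(s),u_\tau(y)\}\in[0,ST],$$
which is nondecreasing in $\tau$. Let $k<S$ be the number of $y$ with $u_{\tau-1}(y)>u_{\tau-1}(\mathsf s_t)$.

In $\psi_{\tau-1}(\mathsf s_{t+1})-\psi_{\tau-1}(\mathsf s_t)$, each of these $k$ terms is at most $X_t$. The term $y=\mathsf s_t$ equals $-X_t^-$, and all other terms are nonpositive. As $|X_t|=X_t+2X_t^-$,
$$|X_t|\le(2k+1)X_t+2\big(\psi_\tau(\mathsf s_t)-\psi_{\tau-1}(\mathsf s_{t+1})\big).$$

Conditionally on $(\mathcal F_t,\mathsf s_t)$, inequality (3) gives $\mathbb E_PX_t\le2+\nu\,\mathbb E_P|X_t|$. This also holds at a look, where $X_t=0$. Since $2S\nu\le1/2$,
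$$\mathbb E_P|X_t|\le8S+4\,\mathbb E_P\big[\psi_\tau(\mathsf s_t)-\psi_{\tau-1}(\mathsf s_{t+1})\big].$$
Summing over $t$ gives $\sum_t\mathbb E_P|X_t|\le12ST$.

*Step 3: telescoping.* Let $r_{t+1}$ be the reward of step $t+1$. Then
$$J^Q(\pi)-J^P(\pi)=\sum_{t<T}\mathbb E_P[\alpha_t-r_{t+1}-\alpha_{t+1}].$$
A look contributes zero. At an action, the conditional contribution is the difference between the $Q$-mean and the $P$-mean of
$$r_{t+1}+\alpha_{t+1}-u_{\tau-1}(\mathsf s_t)=r_{t+1}-b_{t+1}+X_t .$$
The sum is thus at most $\nu(T+8T+12ST)\le42S\eta T$. This is the first claim.

Inserting a look after every $m$ actions makes any policy $m$-regular, and loses at most $T/m\le2\eta T$. Let $\pi^*$ be the optimal $m$-regular policy for $P$. The first claim with $P$ and $Q$ exchanged gives
$$J^Q(\pi)\ge J^Q(\pi^*)\ge J^P(\pi^*)-42S\eta T\ge W_T-44S\eta T .$$
The second claim follows. ∎

### 6.2 Total number of exploratory roll-outs

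Put $\epsilon=\min\{1/L,(AL\iota/(pT))^{1/3}\}$ and $n=\lceil12\iota/(p\epsilon^2)\rceil$. If $\eta+\epsilon>1/(8S)$, the theorem is trivial. Otherwise the learner first explores the simulator from $s_1$, in the manner of R-max (Brafman and Tennenholtz, 2002).

A pair $(s,a)$ becomes *known* after $n$ simulated transitions from it, and $Q(\cdot,\cdot\mid s,a)$ is their empirical law. While an unknown pair can be reached in $Q$, the learner chooses a length $\ell\le L$ and a state-feedback policy that maximize
$$\frac1\ell\;\mathbb P_Q(\text{an unknown pair is played within }\ell\text{ steps}).$$
It asks for this roll-out and stops it after the first unknown pair.

The kernel $\tilde P$ has at most $SA/p$ positive entries. By the multiplicative Chernoff bound, with probability at least $1-1/T$, every known pair satisfies $e^{-\epsilon}\tilde P\le Q\le e^\epsilon\tilde P$.

As long as this holds, the probabilities above are correct within a factor $e^{\epsilon L}\le e$. By the definition of $L$, the chosen roll-out then plays an unknown pair with true probability at least $\ell/(e^2L)$. This can happen at most $SAn$ times. So the expected time until exploration ends, or an estimate fails, is at most $e^2LSAn$.

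If no estimate fails, all reachable pairs are known at the end. The learner then runs the policy of Lemma 18 for the remaining steps, with accuracy $\eta+\epsilon$. Removing one step lowers $W_T$ by at most 1, so
$$\mathfrak R_T^+\le e^2LSAn+86S(\eta+\epsilon)T+1 .$$
Substituting $\epsilon$ and $n$ proves Theorem 5. ∎

## 7. Hard Instances (Proof of Theorem 6)

Unless stated otherwise, states other than heaven pay 0.

**(a) Knowing the model is not enough.** This example is in the style of the probabilistic automata of Gimbert and Oualhadj (2010). The states are $0,1,2$, heaven and hell. The initial state is $0$, and only rewards are observed.

- *Wait* moves $0$ to $1$, and $1$ to $2$, with probability $1/2$. Otherwise it leaves the state unchanged.
- *Go* moves $0$ to hell, $1$ to heaven, and $2$ to $0$.

From $0$, waiting $\ell$ times and then going reaches hell with probability $2^{-\ell}$ and heaven with probability $\ell2^{-\ell}$. Otherwise it returns to $0$. Repeating this block has gain $\ell/(\ell+1)$, so $v(0)=1$.

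Until absorption, a deterministic policy plays a fixed sequence of such blocks. Let $\chi$ be its probability of reaching heaven within $T$ steps, and put $\ell_0=2\log_2T$. Blocks with $\ell>\ell_0$ contribute at most $T2^{-\ell_0}=1/T$ to $\chi$. The others contribute at most $\ell_0$ times the probability of hell. So $\chi\le\ell_0(1-\chi)+1/T$, and
$$T-V_T(0)\ge T(1-\chi)\ge\frac{T-1}{1+\ell_0}.$$
Roll-outs made before the first action tell an agent that knows the model nothing, so $J_T\le V_T(0)$.

**(b) The exponent $1/2$.** Let $\theta\in[1/4,3/4]$. The hidden state is a bit $b$, initially 0. Independently of the action, each step is equally likely to be of either of two observed kinds.

- A *signal* step pays $3/4$, shows a fair bit $y$, and secretly replaces $b$ by $y$ with probability $1/2$.
- A *payoff* step pays $3/4+u/4$ and resets $b$ to 0. Here $u=b$ under action 1, and $u\sim\mathrm{Bernoulli}(\theta)$ under action 2.

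A payoff step ends a *cycle*. Without roll-outs, the posterior mean $\beta$ of $b$ starts each cycle at 0 and evolves by $\beta\leftarrow(\beta+y)/2$. It takes every dyadic value in $[0,1)$ with positive probability.

The optimal expected reward at real step $t$ is $m_t=3/4+\max\{\beta_t,\theta\}/8$. By regeneration, $\sum_{t\le T}\mathbb E\,m_t\le Tv+2$, and $v$ is continuous in $\theta$.

Let $n$ be the number of simulated steps. Each displaces a real step worth at least $3/4$. After a roll-out, the cycle lasts two more real steps on average, and each gains at most $1/8$ over $m_t$. Call a real step *uninformed* if no roll-out precedes it in its cycle. Then
$$\mathfrak R_T\ge\tfrac12\mathbb E\,n+\tfrac18\,\mathbb E\sum_{t\text{ uninformed}}|\beta_t-\theta|\,\mathbf 1\{a_t\text{ is suboptimal}\}-2.\tag{4}$$

Fix a dyadic $\theta_0\in(1/4,3/4)$. Put $\theta_\pm=\theta_0\pm\delta$ with $\delta=1/(10\sqrt T)$. Let $N_a$ count the uninformed steps with $\beta_t=\theta_0$ and action $a$.

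For some $c_0\in(0,1/6]$, with probability $1-o(1)$, at least $3c_0T$ cycles reach $\beta=\theta_0$ within the first $T/2$ steps of the real process. On that event, $n+N_1\ge c_0T$ or $N_2\ge c_0T$.

Each time step reveals at most one $\theta$-coin, so by Pinsker's inequality the runs under $\theta_+$ and $\theta_-$ are within total variation $1/2$. Hence
$$\mathbb P_+(n+N_1\ge c_0T)+\mathbb P_-(N_2\ge c_0T)\ge\tfrac12-o(1).$$
By (4), for every large $T$, the regret is at least $c(\theta_0)\sqrt T$ at $\theta_+$ or at $\theta_-$.

The sets $\{\theta:\mathfrak R_T\le k\varphi(T)\text{ for all }T\ge k\}$, $k\in\mathbb N$, are closed. By the above, none contains an interval. By Baire's theorem they do not cover $[1/4,3/4]$, which proves (b).

**(c) No uniform constant.** At the start, one action leads to an absorbing state paying $3/4$, and the others lead to a room. In the room the learner may listen, or play $+$ or $-$.

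- In $M_1$, entering the room draws a uniform hidden sign. Listening shows it correctly with probability $1/2+T^{-2}$. Playing it leads to heaven, and playing its opposite leads to hell.
- In $M_0$, the room is a single state. Listening shows a fair sign, and playing either sign leads to heaven or hell with equal probability.

The long-run values are $1$ in $M_1$ and $3/4$ in $M_0$. With zero bias in $M_1$, the two models would have the same word probabilities from the start. So the probabilities of entering the room in the two models differ by at most $1/T$. Entering costs at least $T/4$ in $M_0$, and not entering costs at least $T/4$ in $M_1$. This proves (c).

**(d) The exponent $2/3$.** Two actions lead to heaven with probabilities $1/2+\delta$ and $1/2-\delta$, in unknown order, and otherwise to hell. Take $\delta=T^{-1/3}/8$. Let $n\le T-1$ count the simulated steps before the first real action. Then
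$$\mathfrak R_T^+\ge\tfrac14\mathbb E\,n+2\delta(T-1)\,\mathbb P(\text{the better action is not the first played}).$$
If $\mathbb E\,n\ge T^{2/3}$ for either order, we are done. Otherwise the Kullback–Leibler divergence between the two experiments is at most $(64/3)\delta^2T^{2/3}=1/3$. By Pinsker's inequality, the last probability is then at least $1/4$ for one of the orders.

**(e) The term $S\eta T$.** Two actions lead to the midpoints of two paths. Each path has $2k-1$ interior states and ends in hell and heaven. On the paths, actions have no effect. In the simulator both walks are symmetric. In reality they step towards heaven with probabilities $(1+\eta/2)/2$ and $(1-\eta/2)/2$, in unknown order.

By the gambler's ruin formulas, heaven is reached with probabilities $\frac12\pm\frac12\tanh(k\,\mathrm{artanh}(\eta/2))$, and the mean absorption time is at most $k^2$. Hence
$$W_T\ge\tfrac T2\big(1+\tanh(k\eta/2)\big)-k^2-1 .$$
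The simulator does not depend on the order. Averaged over the two orders, any learner earns at most $T/2$. ∎

## 8. Conclusion

Roll-outs from the current state make every finite POMDP with observed rewards learnable in one life, at the optimal exponent $1/2$ against the long-run optimum. Theorem 6(a) shows that information about the model alone cannot give any polynomial rate for this benchmark. The learner has to be able to ask about its present situation.

**Trading off roll-outs and model accuracy** When roll-outs report states, the option to look keeps the value of any belief within a constant of the value with the state known. This is why a multiplicative simulator error $\eta$ costs only $O(S\eta)$ per step, at every horizon.

**Perspective** SCOUT uses $\tilde O(\sqrt T)$ simulated transitions, against $O(\log T)$ for the fully observed class of Maillard et al. (2019). We do not know whether polylogarithmically many suffice for every finite POMDP. We also leave open whether observation roll-outs give a polynomial rate against $V_T(s_1)$ on every fixed instance.
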